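# The Price of Counting Data Twice in Peer to Peer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents learn by passing summaries to one another, one observation can reach an agent along many routes. We prove that short messages cannot in general repair the resulting loss. There are static networks of about $n$ agents, with one-way links, in-degree at most five and diameter $O(\log n)$, on which every protocol sending $Q\ge\log^2 n$ bits per agent extracts the equivalent of at most $\exp(O(\sqrt{\log n\log Q}))$ independent observations. The network is drawn independently of the data, and the protocol may use identifiers, shared randomness and unlimited computation. A polynomial gain from collaboration therefore needs polynomial communication. For linear bandits this gives instances where regret grows linearly for $n^{\Omega(1)}$ rounds, although $O(\log n)$ rounds suffice with long messages or a known network. We also show that, without the degree bound, coming within a constant factor of the centralised accuracy takes $\Omega(n)$ bits per agent, even at diameter three.

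## 1 Introduction

The appeal of gossip is that a short message can summarise many observations. Korda, Szörényi and Li (2016) used this in their DCB algorithm, which gives a peer to peer network of linear bandit agents the asymptotic regret of a centralised learner.

They identified the doubling of data points as a central difficulty. Under a uniformly random overlay, a logarithmic delay evens out the multiplicities. They also argued informally that tracking the duplicates would take messages whose length is linear in the number of agents.

We ask what happens when the overlay spreads information quickly but is not uniform. Plain averaging then gives too much weight to popular agents. However, a better protocol might detect overlaps with sketches, filter out popular agents by hashing, or estimate their contribution and subtract it. It could also discard most of the data and still be very accurate. We show that all such attempts fail.

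**Networks and protocols.** A network is a strongly connected directed graph on a set $V$ of agents, with $n/2\le|V|\le2n$. The agents know $n$ and have distinct identifiers in $\{1,\dots,n^3\}$. Each agent has an ordered list of *sources*.

In each of $T$ rounds, every agent posts $B$ bits and then reads the posts of its sources. It is not told who reads its own posts. Posts may depend arbitrarily on the agent's identifier, its input, what it has read, and private and shared randomness. At the end each agent makes a binary decision.

Reading just one source per round, as in pull gossip, is a special case. On our main network this still spreads a rumour to everyone in $O(\log n)$ rounds.

**Multi-agent linear bandits.** The simplest instance is enough for our lower bounds. In each round each agent chooses $x\in\{-1,1\}$ and receives a reward $r\in\{-1,1\}$ with mean $x\theta$. Whatever the action, $xr$ is an independent sign with mean $\theta$. The regret $\mathcal R_T$ is $2|\theta|$ times the total number of wrong actions.

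**Effective sample size.** Give each agent one such sign. A protocol has *effective sample size* $s$ on a class of networks if it distinguishes $\theta=0$ from $\theta=s^{-1/2}$. By this we mean that, on every network in the class and under either value, a uniformly chosen agent decides correctly with probability at least $2/3$. A centralised learner attains $s=\Theta(n)$.

**Our main contributions.** Theorem 1 shows that polylogarithmic messages, sent for polylogarithmically many rounds, give effective sample size only $n^{o(1)}$ on networks of bounded in-degree and logarithmic diameter. It applies to any two nearby input distributions, so it covers estimation, bandits and cluster detection together. Theorem 2 treats large budgets and shows that full statistical efficiency costs a linear number of bits.

Logarithms are in base two unless written $\ln$. The letter $C$ denotes absolute constants, and $n$ is assumed large.

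## 2 Doubling and the Hub Network

**The idea.** Each source of an agent is either a *private* agent, read by nobody else, or a *hub*, read by many. The two kinds send identically distributed messages. Hubs have random popularities, and a small change in the data can be offset by a small change in these popularities. We show that a short message loses most of its sensitivity under the combined change. Since there are few hubs, the change in their popularities is itself hard to detect.

**Types.** Fix integers $\ell,H,c\ge1$. A *type* is a pair $\tau=(b,v)$, where $b\in\{0,\dots,H-1\}$ is its *block* and $v$ is a word over $\{1,2,3,4\}$ with $1\le|v|\le\ell$. Its *height* is $(b+1)\ell-|v|$. Types with $|v|=\ell$ are the *entries* of their block.

A type of positive height has four child types $\tau_1,\dots,\tau_4$, given by
$$
\tau_j=(b,vj)\ \text{ if }|v|<\ell,\qquad \tau_j=(b-1,j)\ \text{ if }|v|=\ell .
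$$

**The hub network.** For each type, create a *pool* of $c$ agents of that type. These are the hubs. Give each hub $x$ an independent weight $w_x\sim\mathrm{Exp}(1)$.

Every agent of a type $\tau$ of positive height has four slots, filled independently. Slot $j$ receives:

1. with probability $1/2$, a new private agent of type $\tau_j$, whose own slots are filled by the same rule;
2. with probability $1/2$, a hub from the pool of $\tau_j$, chosen in proportion to its weight.

Let $K$ be the total number of hubs. Add $K-1$ *collectors*, forming a balanced binary tree with the hubs as leaves, in which each collector reads its two children. The root is the *announcer*, and every other agent reads it. Identifiers are independent and uniform in $\{1,\dots,n^3\}$.

**Choice of parameters.** Given an integer $Q$ with $12\lceil\log n\rceil^2\le Q\le n^{1/50}$, put
$$
\ell=\big\lceil\sqrt{\log n\,\log Q}\,\big\rceil,\qquad c_0=\lceil C_0\,16^\ell Q\rceil,\qquad Z_H=\sum_\tau 2^{\mathrm{height}(\tau)+1},
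$$
where $C_0$ is a large constant. Direct summation gives
$$
Z_1\le4^{\ell+1},\qquad Z_{H+1}\le2^{\ell+1}Z_H,\qquad Z_H\ge2^{H\ell}.
$$
In particular $c_0Z_1\le n$. Take the largest $H$ with $c_0Z_H\le n$, and set $c=\lfloor n/Z_H\rfloor$. Then
$$
c_0\le c\le2^{\ell+1}c_0,\qquad H\ell\le\log n,\qquad K\le\min\{n,\ 2H4^\ell c\}. \tag{1}
$$

Every agent has at most five sources. The diameter is at most $H\ell+\lceil\log K\rceil\le3\log n$.

The private agents below a hub form a Galton–Watson tree with $\mathrm{Bin}(4,1/2)$ offspring. Its $k$-th generation has mean $2^k$ and $L^2$ norm at most $2^{k+1}$. Hence $|V|+1$ is a sum of $c$ independent terms, each with mean $Z_H$ and $L^2$ norm at most $2Z_H$.

By Chebyshev's inequality and a union bound, with probability $1-o(1)$ we have $n/2\le|V|\le2n$ and the identifiers are distinct. We write $\mathcal G(n,Q)$ for the law of the network conditioned on this event.

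### 2.1 Results for the hub network

Agents have independent inputs, whose laws may depend on their identifiers. Two such families of laws, $(p_i)$ and $(p_i')$, are *$\varepsilon$-close* if
$$
(1+\varepsilon)^{-1}\le dp_i'/dp_i\le1+\varepsilon\quad\text{for every identifier } i .
$$
The *advantage* of a protocol is the absolute difference, between the two families, in the probability that a uniformly chosen agent decides $1$. This probability includes the draw of the network.

**Theorem 1.** *Suppose $TB+12\lceil\log n\rceil^2\le Q\le n^{1/50}$. On a network drawn from $\mathcal G(n,Q)$, the advantage of any protocol between any two $\varepsilon$-close families is at most*
$$
\varepsilon\,\exp\!\big(C\sqrt{\log n\,\log Q}\big)+o(1).
$$
*The $o(1)$ term depends only on $n$.*

For $s\ge4$, signs with means $0$ and $s^{-1/2}$ are $2s^{-1/2}$-close. This gives the following.

**Corollary 1.** *On networks with in-degree at most five and diameter at most $3\log n$, such a protocol has effective sample size at most $\exp(C\sqrt{\log n\log Q})$.*

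**Corollary 2.** *There is a constant $\kappa>0$ with the following property. Fix $\alpha\in(0,1/2)$, let $\Delta=n^{-\alpha}$, and suppose $TB\le n^{\kappa\alpha^2}$. For every bandit protocol there are a network as in Corollary 1 and a value $\theta\in\{-\Delta,\Delta\}$ such that*
$$
\mathbb E\,\mathcal R_T\ge nT\Delta/3 .
$$

*Proof.* Let each agent's input be its $T$ signs. The two values of $\theta$ give $3T\Delta$-close families. Take $Q=\lfloor2n^{\kappa\alpha^2}\rfloor$, with $\kappa$ small enough that $T$ and the exponential in Theorem 1 are both at most $n^{\alpha/4}$.

Apply the theorem to the action taken in round $t$. The advantage is $o(1)$. So, on average over the network and the sign of $\theta$, at least a third of the agents act wrongly in that round. Summing over $t$ proves the claim. ∎

With unlimited messages, every agent learns all the first-round signs within $O(\log n)$ rounds. The expected regret on these instances is then $O(n\Delta\log n)$ over any polynomial horizon. Polylogarithmic messages therefore increase the regret by a factor $n^{\Omega(\alpha^2)}$.

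The same proof applies to cluster detection. Suppose the agents know that the only candidate clusters are the odd and the even identifiers. Deciding whether their parameters are equal or differ by $n^{-\alpha}$ still requires $TB\ge n^{\Omega(\alpha^2)}$.

#### Communication complexity

If the network is known, the agents can sum their signs along a shortest-path tree and flood the result. If it is unknown, they can flood the signs of the $k$ agents with the smallest identifiers. This takes $O(\log n)$ steps of $O(k\log n)$ bits each. For the networks of Corollary 1 we obtain:

| Setting | Bits per agent | Effective sample size |
|---|---|---|
| Known network | $O(\log^2n)$ | $\Theta(n)$ |
| Unknown network, forwarding raw data | $Q$ | $\Omega(\min\{n,\ Q/\log^2n\})$ |
| Unknown network, any protocol | $Q$ | at most $\exp(O(\sqrt{\log n\log Q}))$ |

Thus effective sample size $n^{\Omega(1)}$ is attainable if and only if $Q=n^{\Omega(1)}$.

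#### Proof of Theorem 1

We work with the unconditioned network, which changes probabilities by $o(1)$. We also fix the shared randomness. The main estimate is Proposition 1, which is proved afterwards.

**Step 1: Reduce to the announcer's transcript.** Append a final stage to the protocol. Each agent draws a uniform key in $\{1,\dots,n^3\}$. For $3\lceil\log n\rceil$ steps, it posts the smallest key it knows together with the decision of that key's owner.

Except with probability $o(1)$, the announcer ends by posting the decision of a uniformly chosen agent. All the posts of one agent now fit in a string in $\{0,1\}^Q$, which we call its *message*. It suffices to bound the total variation distance between the two laws of the announcer's message.

Let $\omega$ collect an agent's identifier, input and private coins. These variables are i.i.d. across agents, with law $p$ or $p'$ under the two families. Put $p_u=(1-u)p+up'$ for $u\in[0,1]$. Then
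$$
|\partial_u\ln p_u|\le\varepsilon . \tag{2}
$$

**Step 2: Freeze the transcript.** Fix $\beta\in\{0,1\}^Q$, and let every agent read $\beta$ in place of the announcer's message. The remaining graph is acyclic, and each message is a function of the agent's $\omega$ and the messages of its sources.

Let $E_\beta$ be the event that the announcer's own message in this run equals $\beta$. By induction on the rounds, $E_\beta$ occurs exactly when the announcer's message in the true run is $\beta$.

We add a little noise to the frozen run. With probability $2^{-3Q}$, independently, the message of each non-collector is replaced by a uniform string before anyone reads it. Let $\phi_\beta(u)$ be the probability of $E_\beta$ in the noisy run under $p_u$. Since $\mathbb E|V|\le n$,
$$
\sum_\beta\big|\phi_\beta(u)-\mathbb P_u(\text{the announcer's message is }\beta)\big|\le n2^{-2Q}\le2^{-Q}. \tag{3}
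$$

Write $m_x$ for the message of hub $x$. The messages and weights of all the hubs form the *environment*. For each type $\tau$ we define three laws on $\{0,1\}^Q$:

- $\nu_\tau$ is the law of the message of a new agent of type $\tau$, given the pools of smaller height;
- $\pi_\tau=\sum_xw_x\delta_{m_x}/\sum_xw_x$, with both sums over the pool of $\tau$;
- $\mu_\tau=\frac12(\nu_\tau+\pi_\tau)$ is the law of the message received in a slot of type $\tau$.

Thus $\nu_\tau$ is the image of $p_u\otimes\mu_{\tau_1}\otimes\dots\otimes\mu_{\tau_4}$ under a fixed Markov kernel, with no slots at height zero. The noise ensures that
$$
\nu_\tau(m)\ge2^{-4Q}\quad\text{for all } m. \tag{4}
$$

Different hubs have disjoint sets of private agents below them. Hence the environment and the collectors' variables $\omega_j$ have joint density
$$
\rho_u=\prod_{\text{hubs }x}\nu_{\tau(x)}(m_x)\,e^{-w_x}\prod_{\text{collectors }j}p_u(\omega_j).
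$$
The event $E_\beta$ is determined by the $m_x$ and the $\omega_j$. It does not involve the weights.

**Step 3: Move the weights against the data.** We differentiate along
$$
\mathcal D=\partial_u-\sum_{\text{hubs }x}\gamma_{\tau(x)}(m_x)\,w_x\,\partial_{w_x},
$$
where the *tilts* $\gamma_\tau$ are defined as follows.

Let $g_\tau=\mathcal D\ln\nu_\tau$. Let $L_{\tau,j}$ be the Markov kernel from slot $j$ of a type-$\tau$ agent to its message, with its own $\omega$ and its other slots averaged out. The product rule gives
$$
\mathcal D\nu_\tau=o_\tau\nu_\tau+\sum_{j=1}^4L_{\tau,j}\,\mathcal D\mu_{\tau_j}. \tag{5}
$$
Here $o_\tau(m)$ is the conditional mean of $\partial_u\ln p_u(\omega)$ given that the agent's message is $m$, so $|o_\tau|\le\varepsilon$. The sum is absent at height zero. We set
$$
\gamma_\tau=g_\tau\ \text{ for entries},\qquad\gamma_\tau=o_\tau\ \text{ for all other types}.
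$$
This is a valid recursion on height, because $\nu_\tau$ depends only on lower pools. In both cases $\nu_\tau(\gamma_\tau)=0$. Differentiating the weights gives
$$
\mathcal D\pi_\tau=-\big(\gamma_\tau-\pi_\tau(\gamma_\tau)\big)\pi_\tau . \tag{6}
$$

Suppose $G\ge\varepsilon$ bounds $|g_\tau|$ for all types of some height. Then (6) gives $|\mathcal D\mu_\tau|\le2G\mu_\tau$ for these types. By (5), all types of the next height satisfy
$$
|g_\tau|\le\varepsilon+8G\le9G. \tag{7}
$$
In particular, all the $g_\tau$ and $\gamma_\tau$ are bounded by $9^{H\ell}\varepsilon$ in every environment.

The coefficient $\gamma_{\tau(x)}(m_x)$ does not depend on $w_x$. We can therefore integrate by parts in each $w_x$, and the boundary terms vanish. This yields
$$
\phi_\beta'(u)=\mathbb E\big[\mathbf 1_{E_\beta}S\big],\qquad
S=\sum_x\Big[g_{\tau(x)}(m_x)+\gamma_{\tau(x)}(m_x)(w_x-1)\Big]+\sum_j\partial_u\ln p_u(\omega_j). \tag{8}
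$$

**Step 4: Control the growth across a block.** The bound (7) allows a factor $9^\ell$ per block. Our choice of tilts reduces this to $Q^3$.

**Proposition 1.** *For each $\beta$ and $u$, the following holds with probability at least $1-2^{-6Q}$. The total weight of every pool is at most $2c$, and $|\gamma_\tau|\le Q^{3b}\varepsilon$ for every block $b$ and every type $\tau$ in it.*

On this event, (7) bounds every $g_\tau$ and $\gamma_\tau$ by $9^\ell Q^{3H}\varepsilon$. Hence
$$
|S|\le5K\,9^\ell Q^{3H}\varepsilon .
$$
Without restricting to this event, we still have $\|S\|_{L^2}\le5K\,9^{H\ell}\varepsilon\le2^Q\varepsilon$, by (1) and the lower bound on $Q$.

**Step 5: Sum over transcripts.** Split the expectation in (8) according to the event of Proposition 1, and apply Cauchy–Schwarz on its complement:
$$
|\phi_\beta'(u)|\le5K\,9^\ell Q^{3H}\varepsilon\,\phi_\beta(u)+2^{-2Q}\varepsilon .
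$$
By (3), $\sum_\beta\phi_\beta(u)\le2$. Sum over $\beta$, integrate over $u$, and use (3) at $u=0$ and $u=1$. The two laws of the announcer's message are then within total variation distance
$$
6K\,9^\ell Q^{3H}\varepsilon+2^{-Q}.
$$
Finally, (1) and the choice of $\ell$ give
$$
\log\big(K9^\ell Q^{3H}\big)=O\Big(\ell+\frac{\log n}{\ell}\log Q\Big)=O\big(\sqrt{\log n\,\log Q}\big).
$$
This proves the theorem. ∎

#### Proof of Proposition 1

Fix a block $b<H-1$. All entries of block $b+1$ have the same message law, which we call $\nu$. We regard such an entry as the root of a 4-ary tree of depth $\ell$, whose other vertices are the types of block $b$.

**Unrolling the derivative.** For a type $\tau$ of block $b$, define the signed measure
$$
R_\tau=\tfrac12\big[\gamma_\tau(\nu_\tau-\pi_\tau)+\pi_\tau(\gamma_\tau)\,\pi_\tau\big].
$$
By (6),
$$
\mathcal D\mu_\tau=R_\tau+\tfrac12(\mathcal D\nu_\tau-\gamma_\tau\nu_\tau).
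$$
The last term vanishes if $\tau$ is an entry. Otherwise, by (5), it equals $\frac12\sum_jL_{\tau,j}\mathcal D\mu_{\tau_j}$. Substituting repeatedly, we find that for every message $m$,
$$
\mathcal D\nu(m)=o(m)\nu(m)+\sum_{\tau\text{ in block }b}R_\tau(a_{\tau,m}),\qquad|o|\le\varepsilon. \tag{9}
$$
Here, for $\tau=(b,v)$, the number $a_{\tau,m}(y)$ is $2^{-(|v|-1)}$ times the probability that the kernels along the path from $\tau$ to the root turn $y$ into $m$.

**The good event.** Condition on the lower blocks, and on those pools of block $b$ whose words are not prefixes of $v$. (We count $v$ as a prefix of itself.) These determine $\nu_\tau$ and $\gamma_\tau$. They also determine every $a_{\tau,m}$, since each kernel on the path averages only over slots off the path.

All of these pools can be generated before the pool of $\tau$. So, conditionally on them, the messages in the pool of $\tau$ are i.i.d. from $\nu_\tau$, with independent exponential weights.

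Let $f$ be any function determined by the conditioning. Apply Bernstein's inequality for sub-exponential variables to $\sum_xw_x$ and to $\sum_xw_x(f(m_x)-\nu_\tau(f))$. With probability at least $1-4\exp(-c\,16^{-\ell}/C)$, the pool's total weight lies in $[c/2,2c]$ and
$$
|\pi_\tau(f)-\nu_\tau(f)|\le4^{-\ell}\|f\|_\infty . \tag{10}
$$

We require the weight bound for every pool. For every type below the top block, we also require (10) for $f=\gamma_\tau$ and for all the functions
$$
f=\gamma_\tau\,a_{\tau,m}\mathbf 1\{a_{\tau,m}\le2^{-k}\},\qquad m\in\{0,1\}^Q,\quad k\in\{-3,\dots,4Q\}.
$$
There are at most $2^{2Q}$ requirements in all. For $C_0$ large, each fails with probability at most $2^{-8Q}$. From now on we assume that they all hold.

Suppose that $A\ge\varepsilon$ bounds all tilts in block $b$, and fix $m$. By (4), there is a threshold $\lambda=2^{-k}$ in the above range with
$$
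8\nu(m)\le\lambda<16\nu(m).
$$
We split each $a_{\tau,m}$ at $\lambda$.

**Small values cancel.** Put $a'=a_{\tau,m}\mathbf 1\{a_{\tau,m}\le\lambda\}$. By (10) and $\nu_\tau(\gamma_\tau)=0$,
$$
|R_\tau(a')|\le\tfrac12\big|(\nu_\tau-\pi_\tau)(\gamma_\tau a')\big|+\tfrac12|\pi_\tau(\gamma_\tau)|\,\lambda\le4^{-\ell}A\lambda .
$$
The block has at most $\frac43 4^\ell$ types. So these terms contribute at most $22A\nu(m)$ to (9).

**Large values use up bits.** Fix a depth $r\in\{1,\dots,\ell\}$. With the environment fixed, we generate a message $M\sim\nu$ as follows. Draw independent $Y_\tau\sim\mu_\tau$ for all types at depth $r$. Then work towards the root, tossing a fair coin at each intermediate vertex to choose between the computed message and a draw from that vertex's pool.

Requiring all $r-1$ coins on the path from $\tau$ to choose the computed message shows that
$$
a_{\tau,m}(y)\le\mathbb P(M=m\mid Y_\tau=y)=\nu(m)f_\tau(y),
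$$
where $f_\tau$ is the density, relative to $\mu_\tau$, of the law of $Y_\tau$ given $M=m$.

Relative entropy with respect to a product measure is superadditive. Therefore, by (4),
$$
\sum_{\tau\text{ at depth }r}\mu_\tau(f_\tau\ln f_\tau)\le\ln\frac1{\nu(m)}\le3Q .
$$
For all $z\ge0$ we have $z\ln z-z+1\ge z\mathbf 1\{z>8\}$. Also, $a_{\tau,m}>\lambda$ implies $f_\tau>8$. It follows that
$$
\sum_{\tau\text{ at depth }r}\mu_\tau\big(a_{\tau,m}\mathbf 1\{a_{\tau,m}>\lambda\}\big)\le3Q\,\nu(m).
$$
Since $|R_\tau|\le2A\mu_\tau$, the large values at all $\ell$ depths contribute at most $6\ell QA\nu(m)$ to (9).

**Conclusion.** Using $\ell\le Q$, we obtain for every $m$
$$
|\mathcal D\ln\nu(m)|\le\varepsilon+(22+6\ell Q)A\le Q^3A .
$$
This bounds the tilts of the entries of block $b+1$. Its other tilts, and all tilts in block $0$, are at most $\varepsilon$. Induction on $b$ completes the proof. ∎

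**Remark (bounded out-degree).** If some agents may act as relays without data, large audiences are unnecessary. Attach to each agent an outgoing binary tree of relays, of depth $\lceil3\log n\rceil$. Let each of its readers read a uniformly random leaf instead, and delete the unused branches. With probability $1-o(1)$, the new network has out-degree at most two, diameter $O(\log^2n)$ and $O(n\log n)$ agents.

Any protocol on this network can be simulated on the original one. Each agent first posts its identifier. Its readers then simulate their own relay paths, taking the relays' identifiers and coins from the shared randomness. Theorem 1 therefore still bounds the advantage of the agents that hold data, after increasing $Q$ by $O(\log n)$.

## 3 Full Efficiency and the Nested Network

Theorem 1 concerns budgets up to a small power of $n$. We now consider larger budgets, and drop the bound on the in-degree.

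**The nested network.** Place $k=2^J$ *gateways* at the leaves of a complete binary tree. Each of $2n$ identifiers is independently assigned to each vertex of the tree with probability $1/(4k)$, and is otherwise absent from the network.

An agent assigned to a vertex is read by all the gateways below that vertex. Gateways list their sources in order of identifier. An announcer reads the gateways, and everyone else reads the announcer. The diameter is at most three.

### 3.1 Results for the nested network

**Theorem 2.** *Suppose $TB+12\lceil\log n\rceil^2\le Q\le n/4$. On networks of diameter at most three, every protocol has effective sample size at most*
$$
C\sqrt{nQ}\,\log^4(n/Q).
$$
*In particular, effective sample size $\Omega(n)$ requires $TB=\Omega(n)$.*

Forwarding all the raw data takes $O(n\log n)$ bits per agent on these networks. So, up to a logarithmic factor, no method of handling duplicates reaches the centralised accuracy more cheaply.

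We use the following result of Hadar, Liu, Polyanskiy and Shayevitz (2019). Suppose two players hold the two coordinates of any number of i.i.d. pairs of uniform bits with correlation $\varrho$, and exchange at most $L$ bits using public coins. Then the relative entropy of the transcript under $\varrho$, with respect to that under correlation zero, is at most $\varrho^2L$. By Pinsker's inequality, the total variation distance is at most $|\varrho|\sqrt L$.

#### Proof of Theorem 2

Choose $J\ge1$ so that $k\le\sqrt{n/Q}<2k$. The network then has between $n/2$ and $2n$ agents with probability $1-o(1)$. As in Step 1 above, it suffices to compare the announcer's message under means $\theta>0$ and $0$. We may assume $(J+1)\theta\le1/2$, since otherwise $\theta^{-2}$ already satisfies the bound.

**Step 1: Define hybrids.** For $j=0,\dots,J$, let $\mathcal H_j$ be the experiment in which the sign of an agent assigned at height $i$ has mean
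$$
0\ \text{ if }i<j,\qquad (j+1)\theta\ \text{ if }i=j,\qquad \theta\ \text{ if }i>j .
$$
The signs of the gateways and the announcer keep mean $\theta$. Thus $\mathcal H_0$ is the true experiment.

An identifier has a given vertex and sign $r$ with probability $(1+r\cdot\text{mean})/(8k)$, which is at least $1/(16k)$. Passing from $\mathcal H_{j-1}$ to $\mathcal H_j$ adds $j\theta r/(8k)$ to this probability at each vertex of height $j$. It subtracts the same amount at each vertex of height $j-1$.

**Step 2: Embed a two-player problem.** Using public coins, declare each identifier *active at $z$* with probability $1/(2k)$, for each vertex $z$ of height $j$. These alternatives are mutually exclusive. Give each active identifier a public uniform sign $r$.

For each active identifier, Alice and Bob hold uniform bits with correlation $\varrho r$. They obtain these from a pair with correlation $\varrho$, with Bob flipping his bit when $r=-1$. The outcomes $(1,1)$, $(1,0)$ and $(0,1)$ assign the identifier to $z$, its left child and its right child, respectively. The outcome $(0,0)$ makes it absent.

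This contributes mass $(1+\varrho r)/(16k)$ at $z$ and $(1-\varrho r)/(16k)$ at each child. Its contribution to the probability of absence is at most $1/16$ and does not depend on $\varrho$.

We generate the inactive identifiers publicly, from the residual law that makes the total equal to $\mathcal H_{j-1}$ when $\varrho=0$. The residual masses are nonnegative, by Step 1 and because absence has probability above $1/2$. When $\varrho=2j\theta$, the total is exactly $\mathcal H_j$.

Alice can simulate all gateways below the left children of the vertices of height $j$, and Bob can simulate the others. They exchange the gateways' posts, which takes at most $kQ$ bits, and both simulate the announcer. So the announcer's message changes by at most $2j\theta\sqrt{kQ}$ in total variation between $\mathcal H_{j-1}$ and $\mathcal H_j$.

**Step 3: Remove the remaining bias.** In $\mathcal H_J$, the only biased signs belong to the gateways, the announcer and the agents assigned to the root. The relative entropy of $\mathcal H_J$ with respect to the unbiased experiment is at most
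$$
\frac n{2k}(J+1)^2\theta^2+(k+1)\theta^2 .
$$
By Pinsker's inequality and the triangle inequality, the advantage is at most
$$
C\theta\big(J^2\sqrt{kQ}+J\sqrt{n/k}\big)+o(1)\le C\theta\,(nQ)^{1/4}\log^2(n/Q)+o(1).
$$
Effective sample size $\theta^{-2}$ requires advantage at least $1/3$, which gives the theorem. ∎

## 4 Discussion

**Relationship to existing literature.** Positive results for gossip averaging rely on uniform, two-way or mass-conserving communication (Kempe et al., 2003; Boyd et al., 2006). So do the bandit algorithms built on them (Szörényi et al., 2013; Korda et al., 2016; Amani and Thrampoulidis, 2021).

Duplicate-insensitive sketches need no such assumption (Cohen, 1997; Nath et al., 2004; Mosk-Aoyama and Shah, 2008). However, their size grows as the inverse square of the accuracy. Covariance intersection (Julier and Uhlmann, 1997) fuses estimates with unknown overlap by being conservative. Our results show that a polynomial cost of high accuracy is common to all methods.

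The closest lower bounds we know are those of Kuhn and Oshman (2011). They show that counting to relative error $\epsilon$ in directed networks of diameter two takes $\Omega(\min\{n,\epsilon^{-2}\}/B)$ rounds. Hendrickx and Tsitsiklis (2015) prove impossibility results for averaging by anonymous broadcasting agents. Both concern a prescribed function of the whole network.

A statistical learner has more freedom, since it may ignore most of the agents. In a direct two-party reduction, one party already holds half the data and needs no communication. We therefore use many hybrids in Theorem 2, and a different method in Theorem 1. The usual communication bounds for distributed estimation (Zhang et al., 2013; Braverman et al., 2016) assume disjoint samples, where a scalar mean costs only logarithmically many bits per agent.

The idea that a few widely observed agents can spoil learning comes from economics. Examples are the royal family of Bala and Goyal (1998), the prominent groups of Golub and Jackson (2010), and the confounding studied by Dasaratha and He (2019). Those works analyse particular rules of behaviour. The hub network is designed to defeat agents who cooperate and choose their own coding. The integration by parts in (8) is a finite-dimensional form of a standard device from Malliavin calculus.

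**Discussion.** Theorem 1 determines when a polynomial gain is possible, but it does not determine the exponent. With $Q=n^\zeta$, the best effective sample size lies between $n^{\zeta-o(1)}$ and $n^{O(\sqrt\zeta)}$. We conjecture that the smaller value is correct, so that forwarding raw observations is optimal up to a factor $n^{o(1)}$.

Our proofs use one-way links whose senders do not know their audience, and a network size that is known only approximately. They do not cover two-way exchanges, or overlays in which every message is known to be read exactly once. Corollary 2 concerns gap-dependent regret up to a polynomial horizon, and is consistent with the centralised rate being reached as $T\to\infty$.
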